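# A nearly tight size bound for linear formulations of the multilevel facility location problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many inequalities a linear formulation of the metric multilevel facility location problem needs in order to have a bounded integrality gap. The constraints may not depend on the costs, and the objective must be exact on forest solutions, which always include an optimal one. Suppose there are $n\ge2$ levels of $N$ facilities each and $d$ demand points, with $d$ and $N$ large. For every fixed gap $\rho\ge4$, the answer is $N^2(d+n\min\{d,N\})$ up to logarithmic factors, and the lower bound holds for every fixed gap. The edge formulation of Gabor and van Ommeren is therefore nearly as small as possible when $n$ is bounded or $d=O(N)$. When $n$ and $d/N$ both grow faster than $\ln d$, we give an asymptotically smaller formulation with gap at most 4.

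*Key words:* facility location, extended formulations, integrality gap, nonnegative rank

## 1 Introduction

An instance of the metric *multilevel facility location problem* (MFLP) consists of demand points $D$, facilities $F=V_1\cup\dots\cup V_n$ with opening costs $f_i\ge0$, and a metric $c$ on $D\cup F$. A solution opens some facilities and sends each demand point along a path of open facilities in $V_1\times\dots\times V_n$. Its cost is the total opening cost plus the total distance travelled. We write $C_{OPT}$ for the optimum. Throughout, $n\ge2$, $|D|=d$ and $|V_l|=N$ for all $l$.

Aardal, Chudak and Shmoys [1] obtained a 3-approximation by rounding a linear program with one variable per demand point and path. Better ratios are known for a fixed number of levels [22, 7, 6], and the combinatorial algorithm of Ageev, Ye and Zhang [4] attains 3.27 for all $n$. Gabor and van Ommeren [11], extending a two-level model from [2], showed that one variable per demand point and *edge* suffices for the factor 3. Their program has size $\Theta(ndN^2)$.

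This is still much more than the number of cost coefficients, which is of order $dN+nN^2$. For two levels and $d=N$, the program is cubic in $N$ while the data are quadratic. There is no such overhead in the one-level problem. We ask whether the overhead can be avoided if we are content with *some* constant integrality gap.

Particular two-level formulations have been compared in [2, 12]. Lower bounds for all formulations go back to Yannakakis [20], and we use the model of [8, 5]. For capacitated facility location, exponential bounds are known in the natural encoding [15]. The closest results in spirit concern the spanning tree polytope: Pokutta [19] treats symmetric formulations, and Pelleriti and Pokutta [18] prove a near-cubic bound without symmetry. We know of no lower bound for the MFLP beyond the dimension count, even for exact formulations of polynomial size relaxations.

Our first contribution is a lower bound. Put
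$$S(d,N,n)=N^2\bigl(d+n\min\{d,N\}\bigr).$$
If $d$ and $N$ are at least a constant times $\rho^3$, then every formulation (as defined in Section 2) with integrality gap at most $\rho$ has
$$\Omega\!\left(\frac{S(d,N,n)}{\rho^{13}\ln^3(dnN)}\right)$$
inequalities. No symmetry or complexity assumption is needed. In particular, for two levels and $d=N$, saving a power of $N$ in the size costs a power of $N$ in the gap.

Our second contribution is a formulation with gap at most 4 and size $O(dN^2+(dN+nN^3)\ln 2d)$. Together with the program of [11], it matches the lower bound up to logarithmic factors for every fixed $\rho\ge4$.

Section 2 defines formulations and presents the new one. Section 3 proves the lower bound, and Section 4 lists some open questions.

## 2 On formulations of the MFLP and their size

A solution is a *forest* if any two paths that meet coincide from there on. Some optimal solution is a forest, because each open facility can forward everything to one fixed best successor.

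Fix $d,N,n$. A *formulation* consists of

- a polyhedron $Q$, independent of the costs;
- a point of $Q$ for each forest solution;
- for each instance, an affine objective whose value at each of these points is the cost of the corresponding solution.

Its *size* is the number of inequalities describing $Q$. Sign constraints are counted and equations are not. Its *gap* is at most $\rho$ if, on every instance, the minimum of the objective over $Q$ is at least $C_{OPT}/\rho$. Exactness of the objective is essential, since otherwise the constant function $C_{OPT}$ would qualify.

The program $(\mathbf P_{LP})$ of [11] has a variable $y_i$ for each facility and a separate unit flow through the levels for each demand point. Each of these flows may carry at most $y_i$ through facility $i$. It is a formulation of size $\Theta(ndN^2)$, and its gap is at most 3 by [11, Theorem 7].

For large $d$ we use one flow per *tree* instead. Let $\mathcal M$ be the set of powers $1,\frac43,(\frac43)^2,\dots$ that do not exceed $d$. A tree has *type* $\tau=(a,m)\in V_n\times\mathcal M$ if its root is $a$ and the number of its demand points lies in $[m,\frac43m)$. We use the following nonnegative variables:

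- $y_i$ indicates that $i$ is open;
- $x_{kha}$ indicates that the path of $k$ starts at $h\in V_1$ and ends at $a\in V_n$;
- $\xi_{k\tau}$ indicates that $k$ is in a tree of type $\tau$;
- $s_{\tau i}$ and $w_{\tau ij}$ count the demand points of that tree using facility $i$ and edge $(i,j)\in V_l\times V_{l+1}$, respectively.

Write $f(y)=\sum f_iy_i$, $c(x)=\sum c_{kh}x_{kha}$ and $c(w)=\sum c_{ij}w_{\tau ij}$. In Figure 1, $\tau$ always stands for $(a,m)$.

$$
\begin{aligned}
\text{minimize }\ & f(y)+c(x)+c(w)\\
\text{subject to }\ &\textstyle\sum_\tau \xi_{k\tau}=1 && k\in D, &(1)\\
&\textstyle\sum_h x_{kha}=\sum_m\xi_{k\tau} && k\in D,\ a\in V_n, &(2)\\
&\textstyle\sum_k x_{kha}=\sum_m s_{\tau h} && h\in V_1,\ a\in V_n, &(3)\\
&\textstyle\sum_j w_{\tau ij}=s_{\tau i},\quad \sum_j w_{\tau ji'}=s_{\tau i'} && \text{all }\tau,\ i\notin V_n,\ i'\notin V_1, &(4)\\
&\textstyle s_{\tau a}=\sum_k\xi_{k\tau},\quad s_{\tau i}=0 && \text{all }\tau,\ i\in V_n\setminus\{a\}, &(5)\\
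& m\,\xi_{k\tau}\le s_{\tau a} && \text{all }\tau,\ k\in D, &(6)\\
&\textstyle\sum_\tau s_{\tau i}/m\le \frac43\,y_i && i\in F. &(7)
\end{aligned}
$$

*Figure 1: The linear program $(\mathbf P_{tree})$*

We first record a one-level fact. Its proof is the usual combination of scaling and augmentation (compare [9]).

**Lemma 1** *Suppose that the standard LP of a metric one-level instance has a feasible point $(x,y)$ with opening cost $F'$ and transportation cost $C'$. Then some integer solution costs at most $3F'+\frac43C'$.*

**Proof.** Jain and Vazirani [13] construct a solution whose opening and transportation costs $F_0,C_0$ satisfy $3F_0+C_0\le3\cdot(\text{LP optimum})$. Applying this with all opening costs multiplied by $e^2/3$ gives a solution with
$$F_0+e^{-2}C_0\le F'+3e^{-2}C'.$$

In addition, give each facility $i$ an independent Poisson number of tokens with mean $2y_i$, and open it if it receives any. This costs at most $2F'$ in expectation. Demand point $k$ marks each token at $i$ with probability $x_{ki}/y_i$. With probability $e^{-2}$ it marks none, and keeps its old assignment. Otherwise it goes to a uniformly chosen marked token, which lies at $i$ with probability $x_{ki}$. The expected total cost is at most
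$$F_0+2F'+e^{-2}C_0+(1-e^{-2})C'\le 3F'+(1+2e^{-2})C',$$
and $2e^{-2}<\frac13$. ■

The next proof applies the path reduction of Edwards [10] and Ageev [3] to a fractional solution.

**Theorem 2** *$(\mathbf P_{tree})$ is a formulation of size $O(dN^2+(dN+nN^3)\ln 2d)$ with gap at most 4.*

**Proof.** For a forest, give the variables their stated meaning. Constraints (1)–(6) are immediate, and (7) holds because each facility lies in at most one tree. The objective equals the cost of the forest. The size bound follows from $|\mathcal M|=O(\ln 2d)$.

Now take any feasible point. Types with $s_{\tau a}=0$ carry no flow and are discarded. For each remaining type, (4) and (5) describe a flow of value $s_{\tau a}$ from $V_1$ to $a$. Decomposing it gives a random path $p_\tau$ with expected opening cost and expected length
$$\phi_\tau=\sum_i f_i\,\frac{s_{\tau i}}{s_{\tau a}},\qquad \ell_\tau=\sum_{i,j}c_{ij}\,\frac{w_{\tau ij}}{s_{\tau a}}.$$

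Form a metric one-level instance in which facility $\tau$ costs $\phi_\tau$ and is attached to $a$ by a pendant edge of length $2\ell_\tau$. Any integer solution of it yields a solution of the MFLP of no larger expected cost. Indeed, open $p_\tau$ whenever $\tau$ is open. A demand point $k$ assigned to $\tau$ goes to the start of $p_\tau$ and follows it, and so travels at most $c_{ka}$ plus twice the length of $p_\tau$.

By (1) and (6), the assignments $\xi_{k\tau}$ and the openings $s_{\tau a}/m$ are feasible for the one-level LP. By (7), their opening cost is $F'\le\frac43f(y)$. By (2) and (5), their transportation cost is
$$C'=\sum_{k,h,a}c_{ka}x_{kha}+2c(w).$$
The triangle inequality and (3) give
$$\sum_{k,h,a}c_{ka}x_{kha}\le c(x)+\sum_{\tau,h}c_{ha}s_{\tau h}\le c(x)+c(w).$$
Hence $C'\le3(c(x)+c(w))$, and Lemma 1 gives $C_{OPT}\le4(f(y)+c(x)+c(w))$. ■

## 3 A lower bound for all formulations

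The hard instances place demand points and facilities at $q$ locations at mutual distance one. A good solution needs top-level facilities at many locations. We show that a small formulation admits a fictitious solution that opens only one and transports almost nothing.

We follow Chan, Lee, Raghavendra and Steurer [8] in restricting a nonnegative factorization to a few random coordinates and testing it with a signed functional. On its own, this step accounts for two of the three indices. The third comes from a pigeonhole argument of the kind used for the equality problem in communication complexity [21]. A similar product of two bounds appears in [14].

We first define a matrix. Let $q\ge2$ and $A\ge B\ge1$ be integers, and let $D'$ be a set of size $d'\ge100q^3$. Let $U$ be the disjoint union of blocks $U_t$ of size $A$, for $t\in\mathbb Z_q$, and one block $U_*$ of size $B$. Put
$$L=\ln(d'AB)>2,\qquad \gamma=\frac1{5q}.$$

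A *transversal* $I$ selects one element $i_t$ from each block, for $t\in\mathbb Z_q\cup\{*\}$. A *pattern* is a map $\pi:\mathbb Z_q\cup\{*\}\to\mathbb Z_q$. A labelling $\sigma\in\mathbb Z_q^U$ induces the pattern $\sigma_I(t)=\sigma(i_t)$. A labelling $Z\in\mathbb Z_q^{D'}$ is *balanced* if
$$\sum_{t\in\mathbb Z_q}\min\{d'/q,\ |Z^{-1}(t)|\}\ge d'/2 .$$

For $Z,K\in\mathbb Z_q^{D'}$ and a pattern $\pi$, define
$$T(Z,\pi;K)=\frac1{d'}\sum_{k\in D'}\Bigl([Z(k)\ne\pi(K(k))]+[\pi(K(k))\ne\pi(*)]\Bigr),\tag{8}$$
where brackets denote indicators. This is the average distance travelled if each $k$ goes through $i_{K(k)}$ to $i_*$. The matrix $M$ has rows $(Z,\sigma)$ with $Z$ balanced, columns $(K,I)$, and entries
$$M(Z,\sigma;K,I)=T(Z,\sigma_I;K)-1/q .$$

All random choices below are uniform, and $\operatorname{dist}$ is the Hamming distance.

**Lemma 3** *Let $Z\in\mathbb Z_q^{D'}$ be random.*

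*a) $Z$ is balanced with probability at least $1/2$.*

*b) For every nonempty $\mathcal A\subseteq\mathbb Z_q^{D'}$ we have $P(Z\in\mathcal A)\,P(\operatorname{dist}(Z,\mathcal A)\ge\gamma d')\le e^{-\gamma^2d'}$.*

**Proof.** a) The sum in the definition equals $d'-\frac12\sum_t\bigl||Z^{-1}(t)|-d'/q\bigr|$. The subtracted term has expectation at most $\frac12\sqrt{qd'}\le d'/4$. Apply Markov's inequality.

b) The bounded differences inequality [16] says that $\operatorname{dist}(Z,\mathcal A)$ deviates from its mean $\mu$ by at least $\lambda$ in a given direction with probability at most $e^{-2\lambda^2/d'}$. If $\mu\ge\gamma d'$, the first factor already satisfies the bound. Otherwise use $2\mu^2+2(\gamma d'-\mu)^2\ge(\gamma d')^2$. ■

For $u\in\mathbb Z_q$ we define a *spread* pattern $\pi^u$ and a *constant* pattern $\kappa^u$ by
$$\pi^u(t)=t+u\ \ (t\in\mathbb Z_q),\qquad \pi^u(*)=u,\qquad \kappa^u\equiv u .$$
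In both families, every single coordinate is uniform when $u$ is. For a function $\alpha$ on $\mathbb Z_q^U$, let $\bar\alpha=E\,\alpha(\sigma)$ and
$$\alpha_I(\pi)=E\bigl(\alpha(\sigma)\mid\sigma_I=\pi\bigr),\qquad \Delta_I(\alpha)=E_u\bigl(\alpha_I(\pi^u)-\alpha_I(\kappa^u)\bigr).$$
The next lemma says that a bounded nonnegative function distinguishes the two families on very few transversals.

**Lemma 4** *For every $\alpha:\mathbb Z_q^U\to[0,2]$ and a random transversal $I$,*
$$P\bigl(\Delta_I(\alpha)>\gamma(\bar\alpha+e^{-L})\bigr)\le\frac{500\,q^6L^2}{\gamma^2AB}.$$

**Proof.** If $A<q^3L$, the right side exceeds one, because $B\le A$. So assume $A\ge q^3L$.

Write $\alpha=\sum_{J\subseteq U}\alpha^J$ for the orthogonal decomposition in which $\alpha^J$ depends only on the coordinates in $J$ and has mean zero in each of them. Norms are taken with respect to the uniform measure. The General Hypercontractivity Theorem [17, Chapter 10] states that, for $p>2$ and $0\le\theta\le(p-1)^{-1/2}q^{1/p-1/2}$,
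$$\sum_J\theta^{2|J|}\|\alpha^J\|_2^2\le\|\alpha\|_{p/(p-1)}^2 .$$
Take $p=L$ and $\theta=(qL)^{-1/2}$. Since $0\le\alpha\le2$, we have
$$\|\alpha\|_{L/(L-1)}\le2^{1/L}\bar\alpha^{\,1-1/L}\le2e(\bar\alpha+e^{-L}).$$
Therefore
$$\sum_J(qL)^{-|J|}\|\alpha^J\|_2^2\le4e^2(\bar\alpha+e^{-L})^2.\tag{9}$$

The function $\alpha_I$ is the sum of the $\alpha^J$ with $J\subseteq I$. The terms with $|J|\le1$ cancel in $\Delta_I$, and $|\alpha^J|\le q^{|J|/2}\|\alpha^J\|_2$ pointwise. Also $\sum_{J\subseteq I}q^{-|J|}=(1+1/q)^{q+1}\le4$. By the Cauchy–Schwarz inequality,
$$\Delta_I(\alpha)^2\le\Bigl(2\sum_{J\subseteq I,\,|J|\ge2}q^{|J|/2}\|\alpha^J\|_2\Bigr)^2\le16\sum_{J\subseteq I,\,|J|\ge2}q^{2|J|}\|\alpha^J\|_2^2 .$$

For $|J|\ge2$ we have $P(J\subseteq I)\le A^{1-|J|}B^{-1}$. Since $A\ge q^3L$, this gives
$$q^{2|J|}P(J\subseteq I)\le\frac{q^6L^2}{AB}\,(qL)^{-|J|}.$$
Combining these bounds with (9),
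$$E\,\Delta_I(\alpha)^2\le64e^2\,\frac{q^6L^2}{AB}\,(\bar\alpha+e^{-L})^2.$$
The claim follows from Markov's inequality and $64e^2<500$. ■

**Lemma 5** *If $M(Z,\sigma;K,I)=\sum_{r=1}^R\alpha_r(Z,\sigma)\beta_r(K,I)$ with all $\alpha_r,\beta_r\ge0$, then*
$$R\ge\frac{d'AB}{4\cdot10^6\,q^{11}L^3}.$$

**Proof.** Suppose that $R$ is smaller. In particular, $R\le e^L$. Discard zero terms and rescale so that $\max\beta_r=1$ for each $r$. Then $\alpha_r\le\max M\le2$. We write $\bar\alpha_r(Z)$ and $\alpha_{r,I}(Z,\pi)$ for the averages of $\alpha_r(Z,\cdot)$ defined above, and put $\eta=\gamma e^{-L}$.

*Choosing $I$.* Call $r$ *special* for $(Z,I)$ if
$$\Delta_I(\alpha_r(Z,\cdot))>\gamma\bar\alpha_r(Z)+\eta.$$
Let $s=25000\,q^8L^2R/(AB)$. By Lemma 4, for each balanced $Z$ the expected number of special indices is at most $s/2$. So at least half of all transversals have at most $s$ special indices for this $Z$. By Lemma 3a) and averaging, we can fix $I$ so that at least a quarter of all $Z\in\mathbb Z_q^{D'}$ are balanced and have at most $s$ special indices.

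*Choosing a class of labellings.* The *signature* of such a $Z$ is the set of records
$$\Bigl(r,\ \bigl(\lfloor\alpha_{r,I}(Z,\pi^u)/\eta\rfloor\bigr)_{u\in\mathbb Z_q}\Bigr),\qquad r\text{ special for }(Z,I).$$
Each rounded entry takes at most $10qe^L+1\le e^{2L}$ values, so there are at most $e^{(2q+1)L}$ possible records. The number of signatures is therefore at most
$$\bigl(1+e^{(2q+1)L}\bigr)^{s}\le e^{3qLs}.$$
Our assumption on $R$ gives $s<d'/(160q^3L)$, and hence $3qLs<\gamma^2d'/2$. Thus some set $\mathcal A$ of balanced labellings with a common signature has measure at least $\frac14e^{-\gamma^2d'/2}$.

*Choosing $K$.* Let $K$ be random, and let $K+u$ be obtained by adding $u$ to every coordinate. Each $K+u$ is uniform, so Lemma 3b) gives
$$P\bigl(\operatorname{dist}(K+u,\mathcal A)\ge\gamma d'\bigr)\le4e^{-\gamma^2d'/2}\le4e^{-2q}<1/q .$$
By the union bound, we can fix $K$ and labellings $Z_u\in\mathcal A$ such that $\operatorname{dist}(Z_u,K+u)<\gamma d'$ for all $u\in\mathbb Z_q$.

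*The contradiction.* Write $\beta_r=\beta_r(K,I)\le1$. Taking the expectation of the factorization conditional on $\sigma_I=\pi$, we obtain
$$T(Z,\pi;K)-1/q=\sum_r\beta_r\,\alpha_{r,I}(Z,\pi)\tag{10}$$
for every balanced $Z$ and every pattern $\pi$. We apply to both sides the linear functional
$$\Lambda(G)=E_u\bigl(G(Z_u,\pi^u)+G(Z_0,\kappa^u)-G(Z_0,\pi^u)\bigr),$$
which satisfies $\Lambda(1)=1$.

Consider the left side of (10). The second indicator in (8) vanishes on $\kappa^u$ and does not depend on $Z$, so it contributes zero. The first indicator has mean $1-1/q$ in both the second and the third term of $\Lambda$, so these contributions cancel. What remains is
$$\Lambda(T-1/q)=\frac{E_u\operatorname{dist}(Z_u,K+u)}{d'}-\frac1q<\gamma-5\gamma=-4\gamma.\tag{11}$$

On the right side of (10) there are two cases.

- If $r$ is not special for $(Z_0,I)$, drop the first term of $\Lambda$, which is nonnegative. This gives $\Lambda(\alpha_{r,I})\ge-\gamma\bar\alpha_r(Z_0)-\eta$.
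- If $r$ is special for $(Z_0,I)$, drop the second term. Since $Z_u$ and $Z_0$ have the same signature, $\alpha_{r,I}(Z_u,\pi^u)\ge\alpha_{r,I}(Z_0,\pi^u)-\eta$. This gives $\Lambda(\alpha_{r,I})\ge-\eta$.

Finally, $\sum_r\beta_r\bar\alpha_r(Z_0)=E_\sigma M(Z_0,\sigma;K,I)\le2$ and $R\eta\le\gamma$. So $\Lambda$ of the right side is at least $-3\gamma$, which contradicts (11). ■

It remains to realize $M$ inside the MFLP. The factor $n$ is gained by spreading the blocks $U_t$ over all levels but the last.

**Theorem 6** *Let $\rho\ge1$, $n\ge2$ and $d,N\ge4\cdot10^4\rho^3$. Every formulation of the metric MFLP with gap at most $\rho$ has size*
$$\Omega\!\left(\frac{N^2\bigl(d+n\min\{d,N\}\bigr)}{\rho^{13}\ln^3(dnN)}\right),$$
*where the implied constant is absolute.*

**Proof.** Let $q=\lfloor4\rho\rfloor+1\le5\rho$ and $B=\lfloor N/(3q)\rfloor\ge N/(6q)$. We use the construction below twice, with
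$$(h,d')=(1,d)\qquad\text{and}\qquad(h,d')=\bigl(n-1,\ \min\{d,\lfloor N/3\rfloor\}\bigr).$$
In both cases $d'\ge100q^3$. Put $A=hB$ and choose $D'\subseteq D$ of size $d'$.

*The instances.* Reserve the following distinct facilities:

- for each $t\in\mathbb Z_q$, $B$ facilities on each of the levels $1,\dots,h$, which together form $U_t$;
- for each $k\in D'$, a facility $k^l$ on each level $l=1,\dots,h-1$;
- for each $j$ in an index set $U_*$ of size $B$, a facility $j^l$ on each level $l=2,\dots,n$.

The second kind occurs only when $h>1$, and then $d'\le N/3$. So at most $N/3+N/3+N/(3q)<N$ facilities are reserved on any level. The facilities $j^n$ have opening cost $d'/q$, and all others are free.

Given a row $(Z,\sigma)$ of $M$, we label the points as follows. The point $k\in D'$ and all $k^l$ get label $Z(k)$. A facility $i\in U_t$ gets $\sigma(i)$, and all $j^l$ get $\sigma(j)$. Every other facility and demand point gets a new label $\infty$. Two points are at distance 0 if their labels agree, and at distance 1 otherwise.

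Consider any solution and any $t\in\mathbb Z_q$. Either a top-level facility with label $t$ is open, at cost $d'/q$, or each demand point with label $t$ travels at least 1. Since $Z$ is balanced, $C_{OPT}\ge d'/2$. The minimum of the objective over $Q$ is thus at least
$$\frac{d'}{2\rho}>\frac{2d'}{q}.\tag{12}$$

*The solutions.* Given a column $(K,I)$, let $j=i_*$. If $k\in D'$ and $i_{K(k)}$ lies on level $l$, send $k$ along
$$k^1,\dots,k^{l-1},\ i_{K(k)},\ j^{l+1},\dots,j^n.$$
Send all other demand points along one fixed path of unreserved facilities, and open exactly the facilities used. This is a forest, and it does not depend on $(Z,\sigma)$. Its cost on the instance $(Z,\sigma)$ is
$$d'\,T(Z,\sigma_I;K)+\frac{d'}q=d'\,M(Z,\sigma;K,I)+\frac{2d'}q.\tag{13}$$

If positive distances are required, add a small $\varepsilon$ to every distance between distinct points. This adds $\varepsilon dn$ to the cost of every solution. Since (12) is strict, the argument below is unaffected when $2d'/q$ is replaced by $2d'/q+\varepsilon dn$.

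*The factorization.* Let the formulation have size $R$. Its objectives are bounded below on $Q$ and are not all constant, so $R\ge1$. By (12) and Farkas' lemma, the objective minus $2d'/q$ agrees on $Q$ with a nonnegative combination of the $R$ slack functions and the constant 1. The coefficients depend only on $(Z,\sigma)$. The slacks at the point representing our forest are nonnegative and depend only on $(K,I)$.

By (13), $M$ has a nonnegative factorization with $R+1\le2R$ terms. Since $L\le2\ln(dnN)$, Lemma 5 gives
$$R=\Omega\!\left(\frac{d'hN^2}{\rho^{13}\ln^3(dnN)}\right).$$
The two choices of $(h,d')$ give $d'h=d$ and $d'h=\Omega(n\min\{d,N\})$. The larger of the two bounds proves the theorem. ■

**Corollary 7**

*a) Fix $\rho\ge4$ and let $d,N\ge4\cdot10^4\rho^3$. The least size of a formulation with gap at most $\rho$ is $\Omega\bigl(S(d,N,n)/\ln^3(dnN)\bigr)$ and $O\bigl(S(d,N,n)\ln d\bigr)$.*

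*b) Fix $\rho\ge3$ and let $d,N\ge4\cdot10^4\rho^3$. If $n$ is bounded or $d=O(N)$, the size of $(\mathbf P_{LP})$ is within a factor $O(\ln^3(dnN))$ of the least size of a formulation with gap at most $\rho$.*

*c) Let $n=2$ and $d=N$, and fix $0<\delta\le1$. Every formulation of size $O(N^{3-\delta})$ has gap at least $N^{\delta/13-o(1)}$. Some formulation of this size has gap $O(N^\delta)$.*

**Proof.** a) The lower bound is Theorem 6. For the upper bound, use $(\mathbf P_{LP})$ if $d\le N$ and $(\mathbf P_{tree})$ otherwise.

b) In these cases $ndN^2=O(S(d,N,n))$.

c) If the gap $\rho$ satisfies $4\cdot10^4\rho^3\le N$, Theorem 6 gives $\rho^{13}=\Omega(N^\delta/\ln^3N)$. Otherwise $\rho=\Omega(N^{1/3})$, which is larger still.

For the second claim, split $D$ into $O(N^{1-\delta})$ groups of size at most $g=\lceil N^\delta\rceil$. Keep the first-level assignment variables of $(\mathbf P_{LP})$, but replace the flows of each group by their sum. Bound the throughput of this sum at $i$ by $gy_i$. The resulting formulation has size $O(N^{3-\delta})$. Given a feasible point, decompose each group's flow into paths and distribute them among its members according to their first-level assignments. Together with the openings $gy$, this is a feasible point of $(\mathbf P_{LP})$ of at most $g$ times the cost. The gap is therefore at most $3g$. ■

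## 4 Conclusions

We have determined, up to logarithmic factors, the size needed by a linear formulation of the metric MFLP for any fixed gap of at least 4, once $d$ and $N$ are large enough. With a bounded number of levels, or with at most a constant number of demand points per facility on a level, the size of the edge formulation of [11] is nearly unavoidable for every fixed gap. The bound concerns formulations as defined in Section 2. It does not restrict running times, or relaxations that replace the cost by a smaller function.

Three questions remain. When $n$ and $d/N$ are both large, can gap 3 be attained with size close to $S(d,N,n)$? What is the correct power of $\rho$ in the size bound, which for $n=2$ and $d=N$ lies between 1 and 13? Can a semidefinite formulation with bounded gap be substantially smaller?
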